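# Improving Write Fidelity of MRAMs via Word-Dependent Water-filling and Cluster Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reliable writes to magnetic random-access memory (MRAM) are expensive in energy. Kim, Jeon, Choi, Guyot, and Cassuto showed that non-uniform write pulses reduce the mean squared error (MSE) of a $B$-bit word by the ratio $\gamma_0\approx\frac{3B}{2}2^{-B}$, if latency is unconstrained and the energy budget exceeds $2B(B-1)\log2$. We keep their $B$ cells, uniform data, and exponential failure proxy, but let the stored pattern and the pulses depend on the word, with energy averaged over words. Under their hypotheses, a Gray-coded scheme improves $\gamma_0$ for every $B\ge2$ and attains $(4/e^2+o(1))\gamma_0$. For 8-bit words, the reduction factor rises from 21.3 to at least 26.6, and to 32.9 in the high-energy limit. At smaller budgets and large $B$, the improvement is exponential. Without a latency constraint, the optimal ratio at budget $2\theta B^2\log2$ is $\Theta(2^{-(2-\theta)B})$ for each fixed $0<\theta<1$. For fixed $\theta>1$, no scheme goes below $(4/9-o(1))\gamma_0$. For every latency limit, we determine the optimal MSE up to constant factors whenever uniform pulses would make bit errors exponentially rare in $B$. We also solve the original biconvex problem globally.

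## I. Introduction

An MRAM cell is written by a current pulse that reverses the magnetization of a thin layer. The reversal can fail, and making failures rare requires strong or long pulses [3]. When a word represents a number, errors in different cells do different amounts of damage. Spending energy according to this damage has been studied for SRAMs [4], DRAMs [5], and MRAMs [1], [2].

Kim et al. [1] minimize the MSE of an MRAM word over the write-current and write-duration of each bit position. Their main result [1, Theorem 21] assumes no latency constraint and an energy budget $\mathcal E>2B(B-1)\log2$. It states that iterative water-filling reduces the MSE, relative to uniform pulses, by the ratio

$$\gamma_0=\frac{3B}{2}\cdot\frac{2^B}{4^B-1}.\tag{1}$$

Global optimality is left open there, and the conference version [2] suggests coded representations as future work.

In this paper, we first solve the problem of [1] globally, with or without a latency constraint. No solution of it has a ratio below $\gamma_0$, so a better ratio needs more design freedom. We allow any assignment of words to cell patterns, any decoder, and pulses that depend on the word being written. We add no cells and no read operations. Energy is averaged over words, and only pulse energy is counted.

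We propose two schemes. The first stores a Gray code and water-fills separately for each word. It improves (1) under exactly the hypotheses of [1], for every $B\ge2$. The second uses identical pulses and a nonlinear *cluster code*, in which a few cell errors can only move the decoded number a short distance. For any fixed $\theta>0$ and no latency constraint, it keeps the MSE bounded at budget $2\theta B^2\log2$. If $\theta<1$, every solution of the problem in [1] has an MSE exponential in $B$ at that budget.

We then prove lower bounds for all schemes. Let $D_{\rm fix}$ be the optimal value of the problem in [1], and let uniform pulses have a failure proxy proportional to $e^{-\bar z}$. Our main result (Theorem 15) is that, for every latency limit and every $\bar z\ge1$, the optimal MSE is

$$\Theta\!\left(\frac{\log(1+BD_{\rm fix})}{B}\right)\cdot e^{\Theta(B/\bar z)}.$$

The constants of the cluster code are large, so its gain is asymptotic. The Gray-coded scheme already gains at practical word lengths.

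For a binary symmetric channel with a fixed crossover probability, natural binary is an MSE-optimal labeling of uniform data [6]. The Gray code [18] gains here because the crossover probabilities can follow the word. Data mappings for unreliable memories were studied in [7]. Ryu, Cassuto, and Kim [8] jointly optimize index assignments and flash margins by an alternating algorithm. Trading resolution for protection is the subject of Hochwald and Zeger [9], and low-order SRAM cells are reused as check bits in [10]. Correcting even one error costs $\Omega(\log B)$ check bits, whereas our cluster codes give up $O(1)$ bits when $\bar z=\Omega(B)$.

Several of our tools are borrowed. The cluster code uses ball growing [11] at many scales, in the spirit of metric Ramsey constructions [12]. One lower bound rests on the edge-isoperimetric inequality [13], [14]. Harper [13] used it for labelings with linear cost, and Tian [15] treats power costs with exponent between 1 and 2, whereas we need concave costs. The other lower bound applies hypercontractivity [16] to an artificially degraded output; degraded outputs are used for converses in [17].

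Section II defines the model and metrics, and Section III solves the problem of [1]. Section IV presents the two schemes. Section V gives the lower bounds and the optimal MSE reduction. Section VI evaluates the bounds, and Section VII concludes.

## II. Metrics for MRAM Write Operations

Logarithms are natural, $y_+=\max\{y,0\}$, $B\ge2$, and $N=2^B$. Sums over $b$ run from $0$ to $B-1$.

A pulse has normalized current $i\ge1+\epsilon$ and duration $0\le t\le\delta$. Here $0<\epsilon\le1$, and $\delta\in(0,\infty]$ is the latency limit. The pulse has energy $i^2t$ and *strength* $z=2(i-1)t$.

**Definition 1 (Bit Error Probability).** A cell written with strength $z$ is in error with probability

$$p=\min\{1/2,\ c'e^{-z}\}.\tag{2}$$

Here $c'=\pi^2\Delta/8$, where $\Delta$ is the thermal stability factor. We assume $c'\ge1$.

This is the proxy of [1], capped at $1/2$ because a failed write leaves a uniformly random old bit. Note that $p\ge e^{-z}/2$. Implied constants may depend on $c'$.

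**Definition 2 (Write Scheme).** A scheme assigns to each word $u\in\{0,\dots,N-1\}$ a pattern $\mathbf x(u)\in\{0,1\}^B$ and pulses $(i_b(u),t_b(u))$. It also specifies a decoder $g:\{0,1\}^B\to\mathbb R$. Given $u$, the stored pattern $\mathbf Y$ is obtained by flipping the bits of $\mathbf x(u)$ independently, with the probabilities $p_b(u)$ given by (2).

**Definition 3 (Energy and MSE).** Let $U$ be a uniform word and let $D_u=\mathbb E[(g(\mathbf Y)-u)^2\mid U=u]$. The energy of a scheme is $\mathbb E\sum_b i_b(U)^2t_b(U)$, and its MSE is $\mathbb ED_U$. We write $\mathsf{MSE}^*$ for the infimum of the MSE over schemes with energy at most $\mathcal E>0$.

## III. Optimizing Parameters of Write Operations

### A. Single-Bit Write Operation

**Lemma 4.** The least energy of a pulse of strength $z\ge0$ is

$$\psi(z)=2z+\frac{(z-2\delta)_+^2}{4\delta},\tag{3}$$

which means $2z$ if $\delta=\infty$. It is attained by $t=\min\{z/2,\delta\}$ and $i=\psi'(z)=\max\{2,1+z/(2\delta)\}$. The function $\psi$ is convex and increasing, and

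$$s\psi(z)\le\psi(sz)\le s^2\psi(z)\qquad(s\ge1).\tag{4}$$

If $\xi$ has mean zero and variance at most $\sigma^2\le z^2$, and $\sqrt{z^2-\sigma^2}+\xi\ge0$, then

$$\mathbb E\,\psi\big(\sqrt{z^2-\sigma^2}+\xi\big)\le\psi(z).\tag{5}$$

*Proof:* See Appendix A. ∎

The optimality of $i=2$ for $\delta=\infty$ is [1, Lemma 8]. We define the strength of uniform pulses, the baseline MSE as in [1], and the optimal reduction ratio by

$$\bar z=\psi^{-1}(\mathcal E/B),\qquad D_{\rm uni}=c'\,\frac{4^B-1}{3}\,e^{-\bar z},\qquad\gamma^*=\frac{\mathsf{MSE}^*}{D_{\rm uni}}.\tag{6}$$

If $\delta=\infty$, then $\bar z=\mathcal E/(2B)$.

### B. Multi-bit Write Operation with Fixed Pulses

Natural binary with word-independent pulses has MSE $\sum_b4^bp_b$. Dropping the cap in (2) gives the problem of [1]:

$$D_{\rm fix}=\min\Big\{c'\sum_b4^be^{-2(i_b-1)t_b}\ :\ \sum_bi_b^2t_b\le\mathcal E,\ i_b\ge1+\epsilon,\ 0\le t_b\le\delta\Big\}.\tag{7}$$

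The cap lowers the objective by a factor of at most $2c'$. Also, $\mathsf{MSE}^*\le D_{\rm fix}\le c'4^B$.

**Theorem 5.** For $\nu,\ell>0$, with $W$ the Lambert function, let

$$z_\nu(\ell)=\begin{cases}0,&\ell^2\le2\nu,\\ \log\frac{\ell^2}{2\nu},&2\nu<\ell^2\le2\nu e^{2\delta},\\ W\big(2\delta e^{2\delta}\ell^2/\nu\big)-2\delta,&\text{otherwise.}\end{cases}\tag{8}$$

Choose $\nu$ so that $z_b^*=z_\nu(2^b)$ satisfies $\sum_b\psi(z_b^*)=\mathcal E$. The pulses of Lemma 4 with strengths $z_b^*$ solve (7) globally. Moreover,

$$D_{\rm fix}\ge c'B2^{B-1}e^{-\bar z}=\gamma_0D_{\rm uni}.\tag{9}$$

If $\delta=\infty$ and $\mathcal E\ge2B(B-1)\log2$, then equality holds and $z_b^*=\bar z+(2b-B+1)\log2$.

*Proof:* See Appendix A. ∎

## IV. Proposed Write Schemes

### A. Word-Dependent Water-filling

Let $u_b$ be the binary digits of $u$, with $u_B=0$. The Gray code stores $x_b=u_b\oplus u_{b+1}$, and we decode by inverting this map. An error in cell $b$ complements the digits $u_0,\dots,u_b$. It therefore changes $u$ to $u-L_b(u)$, where

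$$L_b(u)=\sum_{j=0}^b2^j(2u_j-1).$$

The displacement $|L_b(U)|$ is uniform on $\{1,3,\dots,2^{b+1}-1\}$. Its arithmetic mean is $2^b$, as in natural binary. Water-filling, however, pays for the geometric mean. This equals $2^b\sqrt{r_b}$, where

$$r_b=4^{-b}\prod_{j=1}^{2^b}(2j-1)^{2^{1-b}}.$$

Thus $r_0=1$ and $r_b<1$ for $b\ge1$. The next lemma accounts exactly for multiple errors.

**Lemma 6.** Fix a word $u$ and any pulses. Set $m_{-1}=0$ and

$$m_b=(1-2p_b)m_{b-1}+p_bL_b,\qquad w_b=L_b(L_b-2m_{b-1}).\tag{10}$$

Then $D_u=\sum_bp_bw_b$. In addition, $w_b\ge1$, $m_b^2\le D_u$, and $|L_b-2m_b|\le2^{b+1}-1$.

*Proof:* See Appendix B. ∎

**Algorithm 1** (Word-dependent water-filling with parameter $\sigma$).

1. Compute $z_0^*,\dots,z_{B-1}^*$ by Theorem 5 and set $b=0$.
2. Compute $w_b(u)$ for all $u$ by (10), and set $G_b=\exp(\mathbb E\log w_b(U))$.
3. Give cell $b$ of word $u$ the pulse of Lemma 4 with strength $z_b(u)=\sqrt{(z_b^*)^2-\sigma^2}+\log(w_b(u)/G_b)$.
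4. If $b<B-1$, increase $b$ and return to line 2.

**Theorem 7.**

(a) Let $\delta=\infty$ and $\mathcal E\ge2B(B-1)\log2$. Algorithm 1 with $\sigma=0$ has energy $\mathcal E$, and every word satisfies $D_u\le\rho\,\gamma_0D_{\rm uni}$, where

$$\rho=\frac1B\sum_b\min\Big\{\sqrt{r_b},\ r_b\exp\big(2^{1-b}(b+1)\sqrt{D_{\rm fix}}\big)\Big\}<1.\tag{11}$$

Uniformly in $\mathcal E$, we have $\rho\le4/e^2+O(B^{-1}\log B)$.

(b) For arbitrary $\delta$, let $B\to\infty$ and $D_{\rm fix}\to0$. Algorithm 1 with $\sigma=4$ is eventually feasible and has MSE at most $(4/e^2+o(1))D_{\rm fix}$.

*Proof:* See Appendix B. ∎

At a slightly larger budget, the same asymptotic gain needs no averaging of energy over words.

**Proposition 8.** If $\delta=\infty$ and $\mathcal E\ge2B(B+1)\log2$, some scheme spends exactly $\mathcal E$ on every word and has ratio at most $(4/e^2+o(1))\gamma_0$ as $B\to\infty$.

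*Proof:* See Appendix B. ∎

### B. Cluster Codes

Let $d_H$ denote Hamming distance. We list a large part of the cube so that nearby patterns have nearby indices.

**Lemma 9.** For every $\alpha>0$, there are distinct patterns $\mathbf x_0,\dots,\mathbf x_{K-1}\in\{0,1\}^B$ with $K\ge Ne^{-10B/\alpha}$ and

$$|j-k|+1\le e^{\alpha\,d_H(\mathbf x_j,\mathbf x_k)}\quad\text{for all }j,k.\tag{12}$$

*Proof:* See Appendix C. ∎

**Theorem 10.** Let $A_0=160+c'$ and $z>0$. Some scheme with all pulses of strength $z$, and with decoder values in $\{0,\dots,N-1\}$, has $D_u\le4e^{A_0B/z}$ for every $u$.

*Proof:* Apply Lemma 9 with $\alpha=z/8$, and put $T=\lceil N/K\rceil\le2e^{80B/z}$. Store $u$ as $\mathbf x_j$ with $j=\lfloor u/T\rfloor$. The decoder finds a nearest pattern $\mathbf x_k$ among those in use and outputs $kT$.

If $n$ cells are in error, then $d_H(\mathbf x_j,\mathbf x_k)\le2n$. Hence $|kT-u|\le T(|j-k|+1)\le Te^{zn/4}$. Since $n$ is binomial,

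$$D_u\le T^2(1+pe^{z/2})^B\le4\exp\big(160B/z+c'Be^{-z/2}\big).$$

Finally, $e^{-z/2}\le1/z$. ∎

**Remark 11.** This proof uses only the number of erroneous cells. With $c'$ doubled, it therefore also covers old contents that are not uniform, such as an earlier codeword.

## V. Lower Bounds and MSE Reduction

### A. Lower Bounds for All Schemes

**Lemma 12.** Let $f:\{0,1\}^B\to\{0,\dots,N-1\}$ be a bijection. Put $\ell_b(\mathbf x)=|f(\mathbf x)-f(\mathbf x\oplus\mathbf e_b)|$, where $\mathbf e_b$ is the $b$th unit vector. Every concave nondecreasing $\phi$ on $[1,\infty)$ satisfies

$$\frac1N\sum_{\mathbf x,b}\phi\big(\tfrac32\ell_b(\mathbf x)\big)\ge\sum_b\phi(2^b).\tag{13}$$

*Proof:* See Appendix D. ∎

A scheme with small MSE is close to a bijective labeling, which leads to the first bound.

**Theorem 13.** Let $0<\tau\le1/16$ and $\kappa=(\sqrt{1-4\tau}-\sqrt\tau)^2$. Suppose that a scheme with energy at most $\mathcal E$ has MSE $D$, and that $s=72D/\tau\le1/2$. Then

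$$D_{\rm fix}\le\frac{9D}{4\kappa(1-s)}\Big(\frac{c'4^B}{D}\Big)^{s}.\tag{14}$$

*Proof:* See Appendix D. ∎

The second bound is effective at small budgets.

**Theorem 14.** If $\bar z\ge1$, the MSE $D$ of every scheme with energy at most $\mathcal E$ satisfies

$$8\sqrt D+1\ge\tfrac1{24}\,2^{B/(800\bar z)}.\tag{15}$$

*Proof:* See Appendix E. ∎

### B. Optimal MSE Reduction

**Theorem 15.** There are constants $a,A>0$, depending only on $c'$, such that for all $B\ge2$, all $\delta\in(0,\infty]$, and all budgets with $\bar z\ge1$,

$$a\,e^{aB/\bar z}\,\frac{\log(1+BD_{\rm fix})}{B}\ \le\ \mathsf{MSE}^*\ \le\ A\,e^{AB/\bar z}\,\frac{\log(1+BD_{\rm fix})}{B}.\tag{16}$$

If $B\to\infty$ and $BD_{\rm fix}\to0$, then

$$\frac49-o(1)\le\frac{\mathsf{MSE}^*}{D_{\rm fix}}\le\frac4{e^2}+o(1).\tag{17}$$

*Proof:* See Appendix F. ∎

The two sides of (16) agree up to a constant factor whenever $\bar z=\Omega(B)$. The following corollaries compare the result with (1). Put $z_0=2A_0/\log2$.

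**Corollary 16 (No Latency Constraint).** Let $\delta=\infty$ and $B\to\infty$. In (a)–(c), $\mathcal E=2\theta B^2\log2$ with $\theta$ fixed, and constants may depend on $\theta$.

(a) If $\theta>1$, then $(4/9-o(1))\gamma_0\le\gamma^*\le(4/e^2+o(1))\gamma_0$.

(b) If $\theta=1$, then $\gamma^*=\Theta(\gamma_0B^{-2}\log B)$.

(c) If $0<\theta<1$, then $\mathsf{MSE}^*=\Theta(1)$ and $\gamma^*=\Theta(2^{-(2-\theta)B})$.

(d) Uniformly for $2z_0B\le\mathcal E\le2B^2\log2$, we have $\gamma^*=O(\gamma_0/B)$.

(e) The infimum of $\gamma^*$ over $\mathcal E\ge2B$ is $4^{-B}e^{\Theta(\sqrt B)}$.

The budget in (b) satisfies the hypothesis of [1, Theorem 21], so the improvement is unbounded even within that range. By (d), a budget linear in $B$ suffices to beat $\gamma_0$ for large $B$. By (e) and (9), the best exponent is twice that of any solution of (7).

**Corollary 17 (Latency Constraint).** Uniformly over all $\delta$ and all budgets with $\bar z\ge z_0$,

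$$\gamma^*=O\big(B\,2^{-(2-2/\sqrt3)B}\big).$$

For each fixed finite $\delta$, the exponent $2-2/\sqrt3\approx0.845$ cannot be increased.

*Proof:* Both corollaries are proved in Appendix G. ∎

## VI. Numerical Results

Table I evaluates the closed-form bounds for $\delta=\infty$ and $\mathcal E\ge2B(B-1)\log2$. The entries are reduction factors, that is, reciprocals of ratios. They do not depend on $\Delta$. The two columns for Algorithm 1 use $\rho\le\frac1B\sum_b\sqrt{r_b}$ and $\lim_{\mathcal E\to\infty}\rho=\frac1B\sum_br_b$. The last column is $9/(4\gamma_0)$, which follows from (14).

**Table I. MSE reduction factors**

| $B$ | Kim et al. [1] | Algorithm 1, guaranteed at all such budgets | Algorithm 1, $\mathcal E\to\infty$ | Upper bound for all schemes, $\mathcal E\to\infty$ |
|---|---|---|---|---|
| 4 | 2.66 | 3.09 | 3.57 | 5.98 |
| 8 | 21.3 | 26.6 | 32.9 | 48.0 |
| 16 | $2.73\times10^3$ | $3.55\times10^3$ | $4.59\times10^3$ | $6.14\times10^3$ |

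## VII. Conclusion

The ratio of Kim et al. is optimal for problem (7), but not for the same cells and average energy once patterns and pulses may depend on the word. Without a latency constraint, we improved it by a constant factor at large budgets and exponentially at smaller quadratic budgets, with lower bounds of matching order. The exact constant in (17), between $4/9\approx0.444$ and $4/e^2\approx0.541$, remains open. So do the constant in the exponent of (16) and the design of cluster codes that avoid tables of size exponential in $B$.

## Appendix A. Proof of Lemma 4 and Theorem 5

*Lemma 4.* For $z>0$ we have $i=1+z/(2t)$, so the energy is $t+z+z^2/(4t)$. This is least at $t=\min\{z/2,\delta\}$, where $i\ge2$ is admissible. This gives (3), and convexity follows.

The left inequality in (4) follows from convexity and $\psi(0)=0$. For the right one, keep $t$ and replace $i$ by $1+s(i-1)\le si$.

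For (5), put $y=z-\sqrt{z^2-\sigma^2}$, so that $y^2+\sigma^2=2zy$. The derivative $\psi'$ is $1/(2\delta)$-Lipschitz, and $\psi'(z)\ge z/(2\delta)$. Hence

$$\mathbb E\psi(z-y+\xi)\le\psi(z)-y\psi'(z)+\frac{y^2+\sigma^2}{4\delta}\le\psi(z).$$

*Theorem 5.* By Lemma 4, problem (7) amounts to minimizing $c'\sum_b4^be^{-z_b}$ subject to $z_b\ge0$ and $\sum_b\psi(z_b)\le\mathcal E$. The function $\ell^2e^{-z}+\nu\psi(z)$ is strictly convex in $z\ge0$. Its minimizer is $0$ if $\ell^2\le2\nu$, and otherwise solves

$$\ell^2=\nu e^z\psi'(z).\tag{18}$$

Solving gives (8). The sum $\sum_b\psi(z_\nu(2^b))$ is continuous in $\nu$ and takes all positive values, so the required $\nu$ exists. The vector $(z_b^*)$ minimizes the Lagrangian and meets the budget with equality. It is therefore optimal.

By Jensen's inequality, feasible strengths have mean at most $\bar z$. The AM–GM inequality then gives (9). In the last case of the theorem, the stated strengths are nonnegative and make both steps equalities. ∎

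## Appendix B. Proof of Lemma 6, Theorem 7, and Proposition 8

*Lemma 6.* Let $u-X_b$ be the word decoded when only the errors in cells $0,\dots,b$ are counted. Put $X_{-1}=L_{-1}=0$. The word $u-X_{b-1}$ agrees with $u$ in digits $b$ and above, so $L_b(u-X_{b-1})=L_b-2X_{b-1}$. Hence $X_b=L_b-X_{b-1}$ if cell $b$ is in error, and $X_b=X_{b-1}$ otherwise. By independence,

$$\mathbb EX_b=m_b,\qquad\mathbb EX_b^2=\mathbb EX_{b-1}^2+p_bw_b.$$

This gives the formula for $D_u$. Next, $L_b-2m_b=\mathbb EL_b(u-X_b)$ has absolute value at most $2^{b+1}-1$. Consequently,

$$L_b-2m_{b-1}=2^b(2u_b-1)+(L_{b-1}-2m_{b-1})\tag{19}$$

has the sign of $2u_b-1$ and absolute value at least 1. The same is true of $L_b$. Thus $w_b\ge1$, and $m_b^2\le\mathbb EX_b^2\le D_u$.

*Theorem 7.* Write $w_b=\ell_b\ell_b'$ with $\ell_b=|L_b|$ and $\ell_b'=|L_b-2m_{b-1}|$. By induction, $w_b$, $z_b$, and $m_b$ depend only on $u_0,\dots,u_b$. Averaging the absolute value of (19) over $u_b$ gives $\mathbb E\ell_b'=2^b$. Jensen's inequality then yields

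$$G_b\le4^b\sqrt{r_b}\le4^b.\tag{20}$$

Put $d_b=c'4^be^{-z_b^*}$, so that $\sum_bd_b=D_{\rm fix}$. In case (a), we have $z_b^*\ge b\log4$, and we set $\zeta=0$. In case (b), we have $z_b^*\ge b\log4+K$ with $K=\log(c'/D_{\rm fix})\to\infty$. We may assume $K\ge4$, and we set $\zeta=16/K$. In both cases,

$$\sqrt{(z_b^*)^2-\sigma^2}\ge z_b^*-\zeta\ge b\log4.$$

With (20) and $w_b\ge1$, this shows at each step of the algorithm that $z_b(u)\ge0$. It also gives

$$D_u\le e^\zeta\sum_b4^{-b}G_b\,d_b\le e^\zeta D_{\rm fix}.\tag{21}$$

Hence $|m_b|\le\bar m:=(e^\zeta D_{\rm fix})^{1/2}$, and so $\log\ell_b'\le\log\ell_b+2\bar m/\ell_b$. We have $\mathbb E[1/\ell_b]\le(b+1)2^{-b}$, and Stirling's bounds give $\prod_{j\le n}(2j-1)\le\sqrt2\,(2n/e)^n$. Therefore

$$4^{-b}G_b\le r_b\exp\big(2^{1-b}(b+1)\bar m\big),\qquad r_b\le4e^{-2}\exp(2^{-b}).\tag{22}$$

In case (a), $\psi$ is linear and $\mathbb Ez_b(U)=z_b^*$, so the energy is $\mathcal E$. All $d_b$ are equal, so (20)–(22) give (11). Since $D_{\rm fix}\le c'B$, each term of (11) with $b\ge3\log_2B$ is at most $4/e^2+O(1/B)$. The other terms are at most 1.

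In case (b), eventually $\bar m\le1/4$, so $|\log(\ell_b'/\ell_b)|\le\log2$. The variable $\ell_b/2^{b+1}$ is uniform on the midpoints of $2^b$ equal subintervals of $(0,1)$. As $\log^2$ is convex there,

$$\mathbb E\log^2(\ell_b/2^{b+1})\le\int_0^1\log^2y\,dy=2.$$

The standard deviation of $\log w_b$ is thus at most $2\sqrt2+\log2<4$. By (5), the energy is at most $\mathcal E$.

By (18), $d_b=c'\nu\psi'(z_b^*)$ is nondecreasing in $b$. The indices $b<\sqrt B$ therefore contribute $o(D_{\rm fix})$ to (21). For the others, (22) gives $4^{-b}G_b\le4/e^2+o(1)$.

*Proposition 8.* Put $\Gamma(u)=\prod_b\ell_b(u)^{2/B}\le2^{B+1}$. Use the Gray code with $z_b(u)=\bar z+\log(\ell_b^2/\Gamma)$. These strengths are nonnegative and cost exactly $\mathcal E$. They give $p_b\ell_b^2\le v$, where $v=c'\Gamma e^{-\bar z}\le c'$.

The $B$ integers $L_b(u)$ are distinct and nonzero, so $H=\sum_b1/\ell_b\le2(1+\log B)$. By (10), $|m_b|\le vH$. Hence $D_u\le Bv+2v^2H^2=(1+o(1))Bv$, and the MSE is at most

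$$(4+o(1))\,D_{\rm fix}\;\mathbb E\prod_b(\ell_b/2^{b+1})^{2/B}.$$

Fix $k\ge1$. For $b\ge k-1$, we have

$$\frac{\ell_b}{2^{b+1}}\le V_b:=2^{-k}+2^{-b-1}\Big|\sum_{j=b-k+1}^b2^j(2u_j-1)\Big|.$$

Each $V_b$ is distributed as a uniform variable $V$ on $\{j2^{1-k}:1\le j\le2^{k-1}\}$. Within each residue class of $b$ modulo $k$, the $V_b$ are independent. Hölder's inequality over the $k$ classes bounds the expectation above by $(\mathbb EV^{2k/B})^{(B-k+1)/k}$. As $B\to\infty$ this tends to $\exp(2\,\mathbb E\log V)$, which tends to $e^{-2}$ as $k\to\infty$. ∎

## Appendix C. Proof of Lemma 9

*One scale.* Let $S\subseteq\{0,1\}^B$, let $d\ge1$ be an integer, and let $\lambda\ge e$. We claim that $S$ contains disjoint clusters at mutual distance greater than $d$, each of size at most $e^{2B/\sqrt\lambda}$, with total size at least $\lambda^{-d}|S|$.

Pick $\mathbf x\in S$, and let $n(R)$ count the points of $S$ within distance $R$ of $\mathbf x$. Let $R$ be the least nonnegative multiple of $d$ with $n(R+d)\le\lambda^dn(R)$. Minimality gives $n(R)\ge\lambda^R$, so $R\le B$.

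If $R>0$, the volume bound $n(R)\le(eB/R)^R$ gives $R\le eB/\lambda\le B$. Since $R\log(eB/R)$ increases on $(0,B]$,

$$\log n(R)\le\frac{eB\log\lambda}{\lambda}\le\frac{2B}{\sqrt\lambda}.$$

This also holds if $R=0$. Keep the points within distance $R$ as a cluster, remove all points within distance $R+d$ from $S$, and repeat. Each round keeps at least a fraction $\lambda^{-d}$ of what it removes, which proves the claim.

*All scales.* Consider the integers $j\ge0$ with $\alpha2^j<B\log2$, and put $s_j=B/(\alpha2^j)$. Start with the whole cube as one cluster. In decreasing order of $j$, apply the claim inside every current cluster with $d=2^{j+1}$ and $\lambda=4s_j^2>e$. The level-$j$ clusters have size at most $e^{\alpha2^j}$. Because the clusters are nested, the surviving patterns can be listed so that those of each cluster are consecutive.

Take two survivors at distance $d\in[2^j,2^{j+1})$. If $\alpha2^j\ge B\log2$, then (12) is trivial. Otherwise, no level $j'\ge j$ can separate them. They lie in one level-$j$ cluster, and (12) follows.

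It remains to count the survivors. Starting from the top level, the $s_j$ exceed $2^n/\log2$ for $n=0,1,\dots$. The function $\log(2s)/s$ decreases for $s\ge1/\log2$. Hence

$$\log\frac NK\le\frac{4B}{\alpha}\sum_j\frac{\log(2s_j)}{s_j}\le\frac{4B\log2}{\alpha}\sum_{n\ge0}2^{-n}\log\frac{2^{n+1}}{\log2}<\frac{10B}{\alpha}.\qquad∎$$

## Appendix D. Proof of Lemma 12 and Theorem 13

*Lemma 12.* Let $h(M)$ be the total number of ones in the binary expansions of $0,\dots,M-1$, extended linearly between integers. The edge-isoperimetric inequality [13], [14] states that any $M$ vertices of the cube span at most $h(M)$ edges. Define

$$F(M)=\frac1N\sum_{\mathbf x,b}(M-\ell_b(\mathbf x))_+,\qquad M_b=\tfrac23\,2^b,\qquad F_0(M)=\sum_b(M-M_b)_+.$$

For an integer $M\le N$, consider the $N$ cyclic intervals of $M$ labels. An edge whose labels differ by $\ell$ lies in at least $(M-\ell)_+$ of them. Hence $F(M)\le2h(M)$. Both sides are linear between integers, so this holds for real $0\le M\le N$.

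We next show that

$$2h(M_k)=(k-1)M_k+\tfrac23=F_0(M_k)\qquad(0\le k\le B-1).$$

The second equality is a geometric sum. The first is immediate for $k=0,1$. For $k\ge2$, it follows by induction from $M_k=2^{k-1}+M_{k-2}$ and the identity $h(2^j+y)=j2^{j-1}+y+h(y)$ for $0\le y\le2^j$.

So $F\le F_0$ at the breakpoints of $F_0$. Between them, $F$ is convex and $F_0$ is linear. Below $M_0$, both vanish. Above $M_{B-1}$, $F_0$ has slope $B$ and $F$ has slope at most $B$. Thus $F\le F_0$ everywhere.

On any finite subset of $[2/3,\infty)$, the function $\phi(3\ell/2)$ equals a constant minus a nonnegative combination of functions $(M-\ell)_+$. Both sides of (13) have total weight $B$, so (13) follows.

*Theorem 13.* Every pattern has positive probability under every word, so $D>0$.

*Step 1: most words are labeled bijectively.* The sets $R_u=\{\mathbf y:|g(\mathbf y)-u|<1/2\}$ are disjoint. Call $u$ *good* if $D_u\le\tau$ and $|R_u|=1$. At most $ND/\tau$ words have $D_u>\tau$, and these include all words with $R_u=\emptyset$. Since $\sum_u|R_u|\le N$, words with $|R_u|\ge2$ are no more numerous than words with $R_u=\emptyset$. So at most $2ND/\tau$ words are not good.

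For a good word, the single pattern in $R_u$ has probability at least $1-4\tau>1/2$. It must be $\mathbf x(u)$, because every other pattern has probability at most $1/2$. It follows that $p_b(u)\le4\tau$, so the cap in (2) is inactive. It also follows that

$$|g(\mathbf x(u))-u|\le\omega:=\sqrt{\tau/(1-4\tau)}.$$

Extend the map $\mathbf x(u)\mapsto u$ on good words to a bijection $f$. Call $(u,b)$ a *good pair* if $u$ and $v=f(\mathbf x(u)\oplus\mathbf e_b)$ are both good. At most $4NBD/\tau$ pairs are not good.

For a good pair, let $\ell=|u-v|$ and let $z$ be the strength of its pulse. The event that only cell $b$ is in error has probability at least $(1-4\tau)c'e^{-z}$. It causes an error of at least $(1-\omega)\ell$. As $(1-4\tau)(1-\omega)^2=\kappa$,

$$\frac1N\sum_{\text{good pairs}}\ell^2e^{-z}\le\frac{D}{\kappa c'},\qquad\frac1N\sum_{\text{good pairs}}\psi(z)\le\mathcal E.\tag{23}$$

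*Step 2: a concave cost.* Put $D'=9D/(4\kappa(1-s))$. The hypotheses give $D\le D'\le12D<1/e$. By continuity, we can choose $\nu$ so that $z_b'=z_\nu(2^b)$ satisfies $c'\sum_b4^be^{-z_b'}=D'$. Let $\mathcal E'=\sum_b\psi(z_b')$ and

$$\phi(\ell)=\min_{z\ge0}\{\ell^2e^{-z}+\nu\psi(z)\},\qquad\Phi=\sum_b\phi(2^b)=D'/c'+\nu\mathcal E'.$$

For $\ell\ge1$, the minimizer $z=z_\nu(\ell)$ increases with $\ell$ and satisfies $z\ge z_0'\ge\log(c'/D')\ge1$. By (18),

$$\phi'(\ell)=2\ell e^{-z}=2\sqrt{\nu\psi'(z)e^{-z}}.$$

Both $e^{-z}$ and $ze^{-z}$ decrease for $z\ge1$, hence so does $\psi'(z)e^{-z}$. Thus $\phi$ is concave and increasing on $[1,\infty)$.

For $b\ge(B-1)/2$, try $z=2z_b'$ in the definition of $\phi$. Using (4) and $4^be^{-z_b'}\le1$, we get

$$\phi(3\cdot2^{B-1})\le9(4^be^{-z_b'})^2+4\nu\psi(z_b')\le9\phi(2^b).$$

There are at least $B/2$ such indices, so $B\phi(3\cdot2^{B-1})\le18\Phi$.

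*Step 3: comparison.* By the last bound, the pairs that are not good contribute at most $(4D/\tau)\cdot18\Phi=s\Phi$ to the left side of (13). Lemma 12 and (23) give

$$\frac{9D}{4\kappa c'}+\nu\mathcal E\ \ge\ \frac1N\sum_{\text{good pairs}}\phi(\tfrac32\ell)\ \ge\ (1-s)\Phi=\frac{9D}{4\kappa c'}+(1-s)\nu\mathcal E'.$$

Thus $(1-s)\mathcal E'\le\mathcal E$, and by (4) the strengths $(1-s)z_b'$ are feasible for (7). Hölder's inequality gives

$$D_{\rm fix}\le c'\sum_b(4^b)^s(4^be^{-z_b'})^{1-s}\le D'\,(c'4^B/D')^s.$$

Since $D'\ge D$, this proves (14). ∎

## Appendix E. Proof of Theorem 14

We use two-function hypercontractivity [16, Ch. 9–10]. Let $\mathbf X$ be uniform on the cube, and let $\mathbf V$ be an independent vector of i.i.d. Bernoulli($q$) bits with $q\le1/2$. Then all real functions $F,H$ satisfy

$$\mathbb E[F(\mathbf X)H(\mathbf X\oplus\mathbf V)]\le\|F\|_r\|H\|_r,\qquad r=2-2q,$$

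where the norms refer to the uniform probability measure.

If $D>2^{B/2}/32$, then (15) is immediate, so assume otherwise. Set $q=1/(200\bar z)$, $M=2^{\lfloor B/2\rfloor}$, and $Q=8\sqrt D+1$. With $\mathbf V$ independent of $(U,\mathbf Y)$, we bound from both sides

$$P=\Pr\big(|g(\mathbf Y)-U|\le4\sqrt D,\ \ |g(\mathbf Y\oplus\mathbf V)-U|\le M\big).$$

*Lower bound.* By Jensen's inequality, the mean strength over all words and cells is at most $\bar z$. Call a cell *strong* for $u$ if its strength exceeds $32\bar z$. By Markov's inequality, at least half of the words have both $D_u\le4D$ and at most $B/8$ strong cells. Fix such a word.

With probability at least $\frac12(1-q)^{B/8}\ge\frac12\,2^{-qB/4}$, the vector $\mathbf V$ vanishes on the strong cells and has weight at most $2qB$. Fix such a value $\mathbf v$. Every cell that is not strong has $(1-p)/p\le e^{33\bar z}$, so

$$\Pr(\mathbf Y\oplus\mathbf v=\mathbf y\mid u)\le e^{0.33B}\Pr(\mathbf Y=\mathbf y\mid u)\le2^{B/2}\Pr(\mathbf Y=\mathbf y\mid u).$$

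The second condition in $P$ therefore fails with probability at most $2^{B/2}\cdot4D/M^2\le1/4$. The first also fails with probability at most $1/4$. Hence $P\ge\frac18\,2^{-qB/4}$.

*Upper bound.* Split the words into $J=N/M\ge2^{B/2}$ intervals $I_j$ of $M$ consecutive integers. Define

$$F_j(\mathbf y)=\sum_{u\in I_j:\ |g(\mathbf y)-u|\le4\sqrt D}\Pr(\mathbf Y=\mathbf y\mid u).$$

Then $0\le F_j\le Q$ and $\mathbb EF_j(\mathbf X)\le1/J$, so $\|F_j\|_r\le QJ^{-1/r}$.

Let $H_j(\mathbf y)$ indicate that $g(\mathbf y)$ is within distance $M$ of $I_j$. Then $\sum_jH_j\le3$, and concavity gives $\sum_j\|H_j\|_r\le J(3/J)^{1/r}$. Therefore

$$P\le\sum_j\mathbb E[F_j(\mathbf X)H_j(\mathbf X\oplus\mathbf V)]\le3QJ^{1-2/r}\le3QJ^{-q}\le3Q\,2^{-qB/2}.$$

The two bounds give $24Q\ge2^{qB/4}$, which is (15). ∎

## Appendix F. Proof of Theorem 15

Put $\Lambda=\log(1+BD_{\rm fix})$. Since $D_{\rm fix}\le c'4^B$, we have $\Lambda/B=O(1)$.

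*Lower bound in (16).* Let a scheme with energy at most $\mathcal E$ have MSE $D$. If $D\le1/2304$, Theorem 13 with $\tau=1/16$ gives $D_{\rm fix}\le CDe^{CBD}$ for a constant $C$, because $(c'/D)^{1152D}$ is bounded. Then $1+BD_{\rm fix}\le e^{2CBD}$, so $D=\Omega(\Lambda/B)$. The same conclusion is trivial if $D>1/2304$.

This suffices when $B/\bar z\le4800$. Otherwise (15) gives $D\ge2^{B/(400\bar z)}/384^2$, which suffices because $\Lambda/B=O(1)$.

*Upper bound in (16).* If $\Lambda\le\log2$, then $\mathsf{MSE}^*\le D_{\rm fix}\le\Lambda/(B\log2)$. If $\Lambda>\log2$ and either $B\le1024$ or $\Lambda\ge B/100$, then $\Lambda/B=\Omega(1)$, and Theorem 10 with $z=\bar z$ suffices.

It remains to treat $B>1024$ and $\log2<\Lambda<B/100$. By (9), $e^\Lambda\ge2^Be^{-\bar z}$, so $\bar z\ge B/2$. Choose an integer $n$ such that $\eta=2^{-n}$ lies in $[12\Lambda/B,24\Lambda/B)$. Then $1\le n\le\log_2B\le B/64$. We save energy on a fraction $\eta$ of the words and spend it on the rest.

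- For a word $u<\eta N$, write zeros into the top $n$ cells with strength $4\bar z$. Write $u$ into the other $B-n$ cells by Theorem 10 with strength $\bar z/4$. By (4), this costs at most $16n\mathcal E/B+\mathcal E/4\le\mathcal E/2$.
- Write every other word in natural binary with strengths $z_b^*+\beta\bar z$, where $\beta=\eta/6$. By (4) and convexity, this costs at most

$$(1+\beta)^2\sum_b\psi\Big(\frac{z_b^*+\beta\bar z}{1+\beta}\Big)\le(1+\beta)^2\mathcal E\le(1+\eta/2)\mathcal E.$$

The average energy is at most $\mathcal E$. The decoder applies the cluster decoder if the top $n$ cells read zero, and reads natural binary otherwise. In both cases, the top $n$ digits of its output are the top $n$ cells.

Words of the first kind have $D_u\le4e^{8A_0}+nc'e^{-2B}4^B=O(1)$. For a word of the second kind, the error is less than $2^{b+1}$ when $b$ is the highest erroneous cell. Since $\beta\bar z\ge\Lambda$, such words have $D_u\le4D_{\rm fix}e^{-\Lambda}\le4/B$. The MSE is $O(\eta+1/B)=O(\Lambda/B)$.

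*Proof of (17).* The upper bound is Theorem 7(b). For the lower bound, it suffices to consider schemes with $D\le D_{\rm fix}$. Fix $\tau$. Since $BD_{\rm fix}\to0$, both $s$ and $s\log(c'4^B/D)$ tend to zero uniformly over these schemes. Then (14) gives $D\ge(4\kappa/9-o(1))D_{\rm fix}$. Finally, $\kappa\to1$ as $\tau\to0$. ∎

## Appendix G. Proof of Corollaries 16 and 17

*Corollary 16.* In (a)–(c), $\bar z=\theta B\log2$. For $\theta\ge1$, Theorem 5 gives $D_{\rm fix}=\gamma_0D_{\rm uni}=\frac{c'}2B2^{(1-\theta)B}$. Thus (17) gives (a), and (16) gives (b). For $\theta<1$, (9) gives $\log(1+BD_{\rm fix})=\Theta(B)$, and (16) gives (c).

For any $\delta$, Theorem 10 gives

$$\gamma^*=O\big(4^{-B}e^{A_0B/\bar z+\bar z}\big).\tag{24}$$

The exponent is convex in $\bar z$. Checking the endpoints shows that, for fixed $\theta\ge1$,

$$\gamma^*=O(2^{-(2-\theta)B})\quad\text{whenever }z_0\le\bar z\le\theta B\log2.\tag{25}$$

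Taking $\theta=1$ proves (d).

For (e), the upper bound is (24) at $\bar z=\sqrt B$. For the lower bound, if $BD_{\rm fix}\le1$, then (16) and (9) give $\gamma^*=\Omega(\gamma_0)$. Otherwise (16) gives $\gamma^*=\Omega(B^{-1}4^{-B}e^{aB/\bar z+\bar z})$, and $aB/\bar z+\bar z\ge2\sqrt{aB}$.

*Corollary 17.* Put $\sigma=(B\log2)/\sqrt3$. For $\bar z\le2\sigma$, use (25) with $\theta=2/\sqrt3$.

For $\bar z\ge2\sigma$, let $\mu=\sqrt{\bar z^2-\sigma^2}\ge B\log2$. The offsets $(2b-B+1)\log2$ have mean zero and variance $(B^2-1)(\log2)^2/3\le\sigma^2$. By (5), the strengths $\mu+(2b-B+1)\log2$ are feasible for (7). Hence $\gamma^*\le\gamma_0e^{\bar z-\mu}$. The bound follows from

$$\bar z-\mu=\frac{\sigma^2}{\bar z+\mu}\le(2-\sqrt3)\sigma=\Big(\frac2{\sqrt3}-1\Big)B\log2.$$

For sharpness, fix $\delta<\infty$, take $\bar z=2\sigma$, and put $K=\log(c'/D_{\rm fix})$. Then $z_b^*\ge b\log4+K$. By (3), $z^2\le4\delta\psi(z)\le(z+2\delta)^2$. If $K\ge0$, it follows that

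$$\big((B-1)\log2+K\big)^2+\frac{B^2-1}{3}(\log2)^2\le\frac1B\sum_b(z_b^*)^2\le(2\sigma+2\delta)^2.$$

So $K$ is bounded above by a constant depending on $\delta$, that is, $D_{\rm fix}=\Omega(1)$. By (16), $\mathsf{MSE}^*=\Omega(1/B)$, and therefore $\gamma^*=\Omega(B^{-1}2^{-(2-2/\sqrt3)B})$. ∎
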